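# Discrete Filtering of a Finite State Signal Using Bernoulli Branching Conditioned on a Constant Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crisan, Del Moral and Lyons showed that a particle filter with Poisson branching, conditioned on keeping its population size, is the multinomial particle filter. We determine what the same conditioning does to Bernoulli branching, the independent mechanism of least variance. The signal is a finite state Markov chain with positive jump rates and positive initial law, observed in scalar white noise at $n$ equally spaced times in $[0,1]$. For almost every observation record, the mean uniform error of the conditioned system of $N$ particles has the exact order
$$\min\left(1,\ n^{3/2}/N+n^{1/4}/\sqrt N\right).$$
As $n\to\infty$ the system is therefore consistent if and only if $N/n^{3/2}\to\infty$, although $N/n\to\infty$ suffices for the conditioned Poisson system and $N/\sqrt n\to\infty$ for the unconditioned Bernoulli system. Below the threshold, at most times, the particles concentrate on a single level set of the sensor. At the threshold they follow the filter of a falsified likelihood which solves an explicit variational problem.

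**AMS Subject Classification (2020):** 60G35, 60J80, 60F10, 65C35

**Keywords:** Filtering, Particle Systems, Bernoulli Branching, Conditioned Branching Processes, Large Deviations

## 1 Introduction

A branching particle filter represents the conditional law of a signal by particles which move like the signal and reproduce according to the likelihood of the observations. Crisan, Del Moral and Lyons [5] described a general class of such systems and recorded two facts about it. First, Bernoulli branching numbers have the least variance among conditionally independent ones. Second, the Poisson system, conditioned on a constant population size, is the multinomial system [5, Proposition 2.4]. The latter is a discrete form of the theorems of Etheridge and March [10] and Perkins [16].

It is natural to condition the Bernoulli system in the same way. Does one obtain a fixed size system which keeps the advantage of Bernoulli over Poisson branching? We answer this for frequent observations, where the advantage is largest, and find that conditioning can reverse it.

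The model is as follows. The state space $E$ is finite, $L$ is a Markov generator with $L(x,x')>0$ for $x\ne x'$, the initial law $\eta_0$ charges every state, and the sensor $h:E\to\mathbb R$ is not constant. The observation record is a continuous function $y$ on $[0,1]$ with $y(0)=0$. For $\delta=1/n$ and $0\le k<n$ put
$$\Delta_k=y((k+1)\delta)-y(k\delta),\qquad g_k=\exp(h\Delta_k-h^2\delta/2),\qquad K=e^{\delta L}.$$
Writing $f\mu$ for the measure with density $f$ with respect to $\mu$, the filtering equation is
$$\eta_{k+1}=\Psi_k(\eta_k)K,\qquad \Psi_k(\mu)=g_k\mu/\mu(g_k).\tag{1}$$
This is the Gaussian model of [5, Example 3], with observations $n\Delta_k$ and noise variance $n$. Its limit is the Wonham filter [17]. Our results hold for Wiener almost every $y$, hence almost surely for an observation of the signal in white noise.

Let $m_k$ be the empirical measure of the Bernoulli system started from $N$ particles. Let $P^*$ be its law conditioned on having $N$ particles at all times $k\le n$. We measure the error and the spread by
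$$\mathcal E=\max_{k\le n}|m_k-\eta_k|,\qquad a(\mu)=\mu\big(|h-\mu(h)|\big).$$
Our main result, Theorem 3.3, is that for all large $n$ and all $N$,
$$E^*\mathcal E\ \asymp\ \min\left(1,\ \frac{n^{3/2}}{N}+\frac{n^{1/4}}{\sqrt N}\right),\tag{2}$$
with constants depending on the model and on $y$. In comparison, the error is $O(n^{1/4}/\sqrt N)$ without conditioning, and $O(\sqrt{n/N})$ for the conditioned Poisson system. The conditioned Bernoulli system is thus the worst of the three when $n\ll N\ll n^2$.

We also describe how it fails. For $n\ll N\le n^{3/2}$, the spread $a(m_k)$ at a typical time has the exact order $N/n^{3/2}$, while that of the true filter stays bounded below (Theorem 3.1). When $N/n^{3/2}$ has a finite positive limit, the system concentrates on the solutions of a control problem, and the true filter is not among them (Theorem 4.3).

Here is the heuristic reason for the exponent. A Poisson correction preserves the size with a probability that does not depend on the configuration. For a Bernoulli correction this probability is roughly proportional to $a(m_k)^{-1/2}$, so conditioning rewards a smaller spread by a factor $e^{cn}$. Moving the empirical measure by atypical branchings costs a factor $e^{-cN/\sqrt n}$. The two balance at $N=n^{3/2}$.

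Frequent Bernoulli branching without conditioning is well studied. Crisan and Lyons [6] obtained the rate $N^{-1/4}$ for diffusion signals when $N=n$; see also [15] and [12]. Fixed size resampling under frequent, weakly informative observations is analysed in [2], and size constraints enforced by extra interactions in [4]. A single conditioned Bernoulli correction is Hájek's rejective sampling [13]. These mechanisms act one step at a time, whereas $P^*$ conditions on the whole future. We know of no earlier result about $P^*$. The advantage it gives to a small offspring variance is reminiscent of Gillespie's effect in population genetics [11].

Section 2 introduces the conditioned systems and their basic estimates. Section 3 treats small populations and proves (2). Section 4 identifies the limit at the threshold.

## 2 Conditioned Branching Particle Systems

Measures are row vectors and $|\cdot|$ is the Euclidean norm. We write
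$$R=N/\sqrt n,\qquad \lambda=N/n^{3/2}=R/n.$$
Positive constants $c,C$ may change from line to line. They depend on $L,h,\eta_0,y$ and on parameters declared fixed, but not on $N,n,k$. All statements concern $n$ larger than a threshold which does not depend on $N$.

### 2.1 Description of the model

The system starts from $N$ independent particles of law $\eta_0$. At time $k$ a particle at $x$ has the weight $w(x)=g_k(x)/m_k(g_k)$. Independently of the others, it leaves $\lfloor w(x)\rfloor$ or $\lfloor w(x)\rfloor+1$ offspring, with mean $w(x)$. The offspring then move independently according to $K$. We denote by $F_k$ the history up to $m_k$.

For large $n$ we have $|w-1|\le1/4$. A particle then splits in two (if $w>1$) or dies (if $w<1$) with probability $|w-1|$. If there are $N$ particles and $m_k=\mu$, the next size has mean $N$ and variance $Nv_k(\mu)$, where
$$v_k(\mu)=\mu\big(|w-1|(1-|w-1|)\big).$$
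Let $p_k(\mu)$ be the probability that the next size equals $N$.

We shall use auxiliary chains $P^\alpha$, indexed by deterministic sequences with $|\alpha_k|\le1/2$. Under $P^\alpha$ the weights at time $k$ are replaced by
$$w^\alpha=1+(1+\alpha_k)(w-1),$$
and each correction is separately conditioned on producing $N$ offspring. By the Markov property,
$$\frac{dP^*}{dP^0}=\frac{e^U}{Z},\qquad U=\sum_{k<n}\log p_k(m_k),\tag{3}$$
where $Z$ is the probability that the original system keeps its size up to time $n$.

Let $\sigma_k$ be the oscillation of $\log g_k$ and $\tau_k=\sqrt n\,\sigma_k$. Then $\sigma_k\le C(|\Delta_k|+\delta)$, and
$$c\,\sigma_k\min_x\mu(x)\le v_k(\mu)\le C\sigma_k\,a(\mu),\qquad |v_k(\mu)-v_k(\nu)|\le C\sigma_k|\mu-\nu|,\tag{4}$$
$$v_k(\mu)\ge c\,\sigma_k\,a(\mu)\qquad\text{if }|\Delta_k|\ge2\|h\|_\infty\delta.\tag{5}$$
Indeed $\max|w-1|\asymp\sigma_k$, and $w$ is $C\sigma_k$-Lipschitz in $\mu$. For the comparisons with $a$, apply
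$$\mu(|f-\mu(f)|)\asymp\sum_{x,x'}\mu(x)\mu(x')|f(x)-f(x')|$$
to $f=w$ and to $f=h$. This also shows that $a(\mu)\asymp\operatorname{Var}_\mu(h)\asymp\mu\otimes\mu\{h(x)\ne h(x')\}$.

### 2.2 Conditioned Branching Corrections

The first lemma is essentially classical. Part (b) is a weak form of an expansion in [13].

**Lemma 2.1** *Let $B_i$ be finitely many independent Bernoulli variables with means $q_i$, where $\ell=\sum q_i$ is an integer. Put $S=\sum B_i$, $s^2=\sum q_i(1-q_i)$, $p=P(S=\ell)$ and $q_i^*=E[B_i\mid S=\ell]$. The following hold with universal constants.*

*(a) $|\log p+\frac12\log(2\pi(1+s^2))|\le C/(1+s)$, and $p\le(1+s^2)^{-c}$.*

*(b) $\sum_i|q_i^*-q_i|\le C$.*

*(c) For every index set $I$ and $|\theta|\le1$,*
$$\log E\Big[\exp\Big(\theta\sum_{i\in I}(B_i-q_i^*)\Big)\Bigm| S=\ell\Big]\le C\theta^2\sum_{i\in I}q_i(1-q_i).$$

**Proof:**
We use two published facts. A sum of independent Bernoulli variables has a mode at distance less than $1$ from its mean [7]. Conditionally on their sum, the variables are negatively associated [14, 1].

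The characteristic function of $S-\ell$ is bounded in modulus by $e^{-s^2(1-\cos t)}$, and equals $\exp(-s^2t^2/2+O(s^2|t|^3))$ near $0$. Fourier inversion gives $p=(2\pi s^2)^{-1/2}(1+O(1/s))$ for large $s$. Since $\ell$ is a mode, Chebyshev's inequality gives $p\ge c/(1+s)$. Moreover
$$p\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-s^2(1-\cos t)}dt\le(1+s^2)^{-c}.$$
This proves (a).

Let $r$ be the probability function of $S-B_i$. Then
$$q_i^*-q_i=q_i(1-q_i)\,\frac{r(\ell-1)-r(\ell)}{p}.$$
One of $\ell-1,\ell$ is a mode of $r$. Hence $|r(\ell-1)-r(\ell)|$ is bounded by the modulus of a second difference of $r$, which is $O((1+s)^{-3})$ by Fourier inversion. Thus $|q_i^*-q_i|\le Cq_i(1-q_i)/(1+s^2)$. This proves (b), and shows that $q_i^*(1-q_i^*)\le Cq_i(1-q_i)$.

Negative association bounds the expectation in (c) by the product of the marginal expectations. Each of these is at most $\exp(\theta^2q_i^*(1-q_i^*))$. ∎

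Under $P^\alpha$ put $\zeta_k=m_{k+1}-(w^\alpha m_k)K$. We write $H$ for relative entropy.

**Lemma 2.2** *For $x\in E$ and $|\theta|\le cN$,*
$$\log E^\alpha\big[e^{\theta\zeta_k(x)}\mid F_k\big]\le\frac{C|\theta|}{N}+\frac{C\theta^2}{N}\big(\sigma_km_k(x)+\delta\big).\tag{6}$$
*Moreover*
$$H(P^\alpha\mid P^0)\le C\sum_{k<n}\big(N\alpha_k^2\,E^\alpha v_k(m_k)+|\alpha_k|\big).\tag{7}$$

**Proof:**
Let $\widehat m_k$ be the empirical measure after branching, so that
$$\zeta_k=(\widehat m_k-w^\alpha m_k)K+(m_{k+1}-\widehat m_kK).$$
Given the branching, each coordinate of the second term is an average of $N$ independent centred indicators of variance $O(\delta)$. For the first term, apply Lemma 2.1(b),(c) to the particles in each state. Hölder's inequality and $K=\mathrm{Id}+O(\delta)$ give (6).

Let $I_i$ indicate that particle $i$ splits or dies. Replacing $w$ by $w^\alpha$ multiplies its unconditioned mean by $1+\alpha_k$, and so changes its log odds by some $f_i=O(|\alpha_k|)$. Particles with $w=1$ play no role. The two conditioned laws have a relative density proportional to $\exp(\sum f_iI_i)$. The sum of their two relative entropies is therefore
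$$\sum_if_i\big(E^\alpha[I_i\mid F_k]-E^0[I_i\mid F_k]\big)\le C|\alpha_k|\big(|\alpha_k|Nv_k(m_k)+1\big),$$
by Lemma 2.1(b). The chain rule for relative entropy gives (7). ∎

Suppose that $W\ge c(m_k(x)+\delta)$ is $F_k$-measurable. Chernoff's bound and (6) show that
$$\Xi=\min\big(\zeta_k(x)^2/W,\,|\zeta_k(x)|\big)+|\zeta_k|^2$$
satisfies $P^\alpha(\Xi\ge r\mid F_k)\le Ce^{-cNr}$. By Jensen's inequality,
$$\log E^\alpha[e^{\theta\Xi}\mid F_k]\le C\theta/N,\qquad0\le\theta\le cN.\tag{8}$$

### 2.3 The Observation Record

Under $P^*$ the particles depend on future observations, so we work with Clark's pathwise form of the filter [3]. Put
$$G_t=\exp\big(hy(t)-h^2t/2\big),\qquad\Gamma_t(\nu)=G_t\nu/\nu(G_t).$$
Regarding $G_t$ as a diagonal matrix, the continuous time filter is
$$\bar\eta_t=\Gamma_t(\nu_t),\qquad\dot\nu_t=\nu_tG_tLG_t^{-1},\qquad\nu_0=\eta_0.\tag{9}$$
Let $\kappa=\sqrt{2/\pi}$, and let $\mu^s$ be the probability measure proportional to $e^{sh}\mu$.

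**Lemma 2.3** *Wiener almost every $y$ has the following properties.*

*(a) $\sum_k\Delta_k^2\le C$, and $\sqrt\delta\sum_{k\delta\in I}|\Delta_k|\to\kappa|I|$ for every interval $I\subset[0,1]$. In particular $\sum_k\sigma_k\le C\sqrt n$.*

*(b) For large $n$ and all $R>0$,*
$$\sum_k\log^+(1/\tau_k)\le Cn,\qquad\sum_k\min\big(1,(R\tau_k)^{-1/2}\big)\le C(1+n/\sqrt R).$$

*(c) With $\mu=\bar\eta_1$, we have $\mu(h)\notin h(E)$ and $\frac{d}{ds}a(\mu^s)\big|_{s=0}\ne0$.*

*(d) There is $c>0$ such that, for every $\gamma>0$, some interval $[0,T]$ with $1-\gamma\le T\le1$ has a finite partition into intervals $I$ satisfying*
$$|I|\le\gamma,\qquad\inf_{r\in\mathbb R}\int_I|y(t)-r|\,dt\ge c|I|^{3/2}.$$

**Proof:**
Part (a) follows from Chernoff's bound and the Borel–Cantelli lemma, first for intervals with rational endpoints.

For each $n$ the $\tau_k$ are independent and $P(\tau_k\le r)\le Cr$, as one sees by comparing two states with different values of $h$. Hence $E\tau_k^{-1/2}\le C$, and Chernoff's bound gives the first assertion of (b). The probability that three of the $\tau_k$ are below $n^{-3/2}$ is $O(n^{-3/2})$. The variables $(\tau_k\vee n^{-3/2})^{-1/2}$ have bounded means and do not exceed $n^{3/4}$, so their sum exceeds $Cn$ with probability at most $e^{-n^{1/4}}$. Borel–Cantelli gives the second assertion.

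For (c), let $A$ range over the nonempty proper subsets of $E$ of the form $\{h>r\}$, and consider
$$F(\mu)=\prod_x\big(\mu(h)-h(x)\big)\ \prod_A\frac{d^2}{ds^2}\mu^s(A)\Big|_{s=0}.$$
If $\mu(h)\notin h(E)$, then $a(\mu^s)=2\frac d{ds}\mu^s(A)$ near $s=0$, with $A=\{h>\mu(h)\}$. It therefore suffices to prove that $F(\bar\eta_1)\ne0$.

For $\mu$ of full support, $\mu^s(h)$ and $\mu^s(A)$ are bounded, analytic and strictly increasing in $s$. So $s\mapsto F(\mu^s)$ is not identically zero. Adding to $y$ a steep ramp of height $s$ just before time $1$ makes the terminal filter arbitrarily close to $(\bar\eta_1)^s$. Thus $y\mapsto F(\bar\eta_1)$ is not identically zero. By (9) it is continuous, and analytic along every line.

Along a smooth direction $\varphi$, Wiener measure disintegrates into one dimensional Gaussian laws. For almost every zero $y$, the line $y+\mathbb R\varphi$ thus contains a set of zeros of positive length, and hence consists of zeros. If the zero set had positive measure, a countable dense family of directions would show that it is dense. This is impossible.

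For (d) we adapt Dvoretzky's argument on slow points [9]. Call an interval rough if it satisfies the stated lower bound with a constant $c'$. By scaling, for small $c'$ each interval fails to be rough with probability at most $2^{-5}$, independently over disjoint intervals. To $t\in[0,1]$ associate the disjoint intervals
$$\big[(\lfloor4^jt\rfloor+2)4^{-j},\ (\lfloor4^jt\rfloor+3)4^{-j}\big],\qquad J<j\le2J.$$
There are at most $2\cdot16^J$ such families. By Borel–Cantelli, for large $J$ every family contains a rough interval. Every $t$ then starts an interval $[t,t+3\cdot4^{-j}]$, with $J<j\le2J$, which satisfies the bound with $c=3^{-3/2}c'$. Lay such intervals end to end, starting from $0$. ∎

From now on $y$ is a fixed record with these properties.

### 2.4 Structural Properties

Write $G_k,\Gamma_k$ for $G_{k\delta},\Gamma_{k\delta}$, and put $\rho_k=\Gamma_k^{-1}(m_k)$. The maps $\Gamma_k^{\pm1}$ are uniformly smooth on the simplex, and change each coordinate by a bounded factor. Also $\Psi_k=\Gamma_{k+1}\circ\Gamma_k^{-1}$. Define $b_k$ by
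$$\rho+\delta b_k(\rho)=\Gamma_{k+1}^{-1}\big(\Gamma_{k+1}(\rho)K\big).$$
The right side is the normalisation of $\rho G_{k+1}KG_{k+1}^{-1}$. Hence the $b_k$ are uniformly bounded and Lipschitz, and positivity of the jump rates gives
$$b_k(\rho)(x)\ge c-C\rho(x).\tag{10}$$
Moreover $b_k-b(k\delta,\cdot)\to0$ uniformly, where $b$ is the vector field of the normalised solution of (9). It follows that $\max_k|\eta_k-\bar\eta_{k\delta}|\to0$ and $\eta_k(x)\ge c$.

Under $P^0$, Taylor's formula gives
$$\rho_{k+1}=\rho_k+\delta b_k(\rho_k)+D_k\zeta_k+O(|\zeta_k|^2),\tag{11}$$
where $D_k$ is the derivative of $\Gamma_{k+1}^{-1}$ at $\Psi_k(m_k)K$. By Gronwall's lemma,
$$\mathcal E\le C\Big(|m_0-\eta_0|+\max_{k\le n}\Big|\sum_{j<k}D_j\zeta_j\Big|+\sum_{j<n}|\zeta_j|^2\Big).\tag{12}$$

The chain $P^\alpha$ behaves as if the observations had been altered. We mark with a prime the objects obtained by replacing $\Delta_k$ with $(1+\alpha_k)\Delta_k$. Expanding the exponentials gives
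$$w^\alpha m_k=\Psi_k'(m_k)+O\big(|\alpha_k|(\Delta_k^2+\delta)\big).\tag{13}$$

**Proposition 2.4** *If $|\alpha_k|\le\varepsilon\sqrt\delta$ for all $k$, with $0\le\varepsilon\le1$, then for $r\ge0$,*
$$P^\alpha\Big(\max_k|m_k-\eta_k'|\ge C(n/N+\varepsilon\sqrt\delta)+r\Big)\le Ce^{-cRr^2}.$$

**Proof:**
The altered record is bounded, by Lemma 2.3(a). By (13), the primed version of (12) holds with an additional term $C\varepsilon\sqrt\delta$. We may assume $r\le2$.

The $D_j$ are bounded and $F_j$-measurable. By (6) and Hölder's inequality, the conditional log Laplace transforms at $\theta$ of any coordinate of $D_j\zeta_j$ add up to at most $C|\theta|n/N+C\theta^2/R$. The maximal inequality for exponential supermartingales, with $\theta=\pm cRr$, controls the middle term of (12). By (8), the last term exceeds $Cn/N+r$ with probability at most $e^{-cNr}$. Hoeffding's inequality controls the first term. ∎

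*Remark 2.5:*
The two comparison rates in the introduction also follow from (12). For multinomial branching the $\zeta_k$ are centred with $E|\zeta_k|^2\le C/N$, so Doob's inequality gives $E\mathcal E\le C\sqrt{n/N}$.

For unconditioned Bernoulli branching, $\Gamma_k^{-1}$ is unaffected by scalar factors, so we may take $\zeta_k=(N_{k+1}/N_k)m_{k+1}-\Psi_k(m_k)K$, where $N_k$ is the size. This is centred, with conditional variance at most $C(\sigma_k+\delta)/N_k$. The size falls below $N/2$ with probability at most $C/R$. Stopping at that time gives $E\mathcal E\le C/\sqrt R$.

The density (3) is largest near the boundary of the simplex. The next estimate limits the time spent there. Put
$$X_k=\min_xm_k(x),\qquad\lambda_-=\lambda\wedge1,\qquad\chi=1/(n\lambda_-).$$

**Proposition 2.6** *There is $C_0\ge2$ such that, for $N\ge C_0n$,*
$$E^0\prod_{k<n}\Big(1+\frac{\lambda_-}{X_k+\chi}\Big)\le C^n.$$

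**Proof:**
Fix $x$, and put $W_k=\rho_k(x)+\chi$ and $\overline W=W_k+\delta b_k(\rho_k)(x)$. Since $\delta\le\chi\le1$, we have $\overline W\asymp W_k\asymp m_k(x)+\chi$. By (10),
$$\sqrt{\overline W}-\sqrt{W_k}\ge c_1\delta W_k^{-1/2}-C\delta.$$
The number $\rho_{k+1}(x)$ is a ratio of linear forms in $m_{k+1}$, whose numerator involves only $m_{k+1}(x)$. Therefore
$$W_{k+1}-\overline W=l(\zeta_k)+O\big(|\zeta_k(x)||\zeta_k|+W_k|\zeta_k|^2\big),$$
where the linear form $l$ is $F_k$-measurable, with coefficient $O(1)$ at $x$ and $O(W_k)$ elsewhere. For $u\ge-1$ we have $\sqrt{1+u}\ge1+u/2-\min(u^2,|u|)$. Hence
$$\sqrt{W_{k+1}}-\sqrt{\overline W}\ge\tfrac12\overline W^{-1/2}l(\zeta_k)-CW_k^{-1/2}\,\Xi,$$
where $\Xi$ is as in (8) with $W=W_k$.

For $0\le\theta\le cN\sqrt\chi$, the Cauchy–Schwarz inequality, (6) and (8) now give
$$\log E^0\big[e^{-\theta(\sqrt{W_{k+1}}-\sqrt{W_k})}\mid F_k\big]\le-\frac{\theta\delta}{\sqrt{W_k}}\Big(c_1-\frac{Cn}{N}-\frac{C\theta}{N\sqrt\chi}\Big)+C\theta\delta+\frac{C\theta^2\sigma_k}{N}.$$
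Take $\theta=c_2n\sqrt{\lambda_-}$, so that $\theta/(N\sqrt\chi)\le c_2$ and $\theta^2/R\le c_2^2n$. For $c_2$ small and $C_0$ large, the bracket is at least $c_1/2$. Since $W_k$ is bounded, iteration gives
$$E^0\exp\Big(c\sum_{k<n}\sqrt{\lambda_-/(m_k(x)+\chi)}\Big)\le e^{Cn}.$$
Hölder's inequality over $x$ replaces $m_k(x)$ by $X_k$, with a smaller $c$. Finally, $1+u\le Ce^{c\sqrt u}$ for $u\ge0$. ∎

For a sequence $\mu=(\mu_k)$ of probability measures put
$$U^\circ(\mu)=-\frac12\sum_{k<n}\log\big(2\pi(1+Nv_k(\mu_k))\big),\qquad\overline U=U^\circ(\eta).$$

**Corollary 2.7** *(a) On sequences whose coordinates exceed a fixed positive constant, each summand of $U^\circ$ is $C$-Lipschitz, and*
$$|U-U^\circ(m)|\le C(1+n/\sqrt R).$$
*(b) If $N\ge C_0n$, then $E^0e^{2(U-\overline U)}\le\big(C\max(\lambda,1/\lambda)\big)^n$.*

**Proof:**
Part (a) follows from (4) and Lemmas 2.1(a) and 2.3(b). For every configuration, (4) and Lemma 2.1(a) give
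$$p_k(m_k)^2\le\frac{C}{R\,(\tau_k\wedge1)(X_k+1/R)}.\tag{14}$$
By Lemma 2.3, $\prod_k(\tau_k\wedge1)^{-1}\le C^n$, and Jensen's inequality gives $e^{-2\overline U}\le(CR)^n$. Also
$$\frac1{X_k+1/R}\le\max(\lambda,1/\lambda)\,\frac{\lambda_-}{X_k+\chi}.$$
Part (b) now follows from Proposition 2.6. ∎

## 3 Convergence Theorems

Throughout Sections 3 and 4, the model is that of the introduction and $y$ is as in Lemma 2.3.

### 3.1 Small Populations

**Theorem 3.1** *For all large $n$ and all $N\ge1$,*
$$\frac1n\sum_{k<n}E^*\log\Big(1+\frac{a(m_k)}{\lambda+n^{-1/2}}\Big)\le C.$$
*If $n\to\infty$, $N/n\to\infty$ and $N\le n^{3/2}$, and if $k$ is chosen independently and uniformly in $\{0,\dots,n-1\}$, then the laws of $a(m_k)/\lambda$ under $P^*$ are asymptotically tight in $(0,\infty)$.*

**Proof:**
The inequality is trivial for $\lambda>1$. Two cases remain.

*Case $N<C_0n$.* If all particles start in one state and never move, the size is constant. Hence $Z\ge e^{-CN}$. Since $E^*U-\log Z=H(P^*\mid P^0)\ge0$, Lemma 2.1(a) gives
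$$E^*\sum_k\log(1+Nv_k(m_k))\le CN.$$
By concavity of the logarithm, $E^*\sum_k\log(1+nv_k(m_k))\le Cn$. Furthermore,
$$1+\sqrt n\,a(m_k)\le C(\tau_k\wedge1)^{-1}(1+nv_k(m_k)).$$
This follows from (5) when (5) applies, and from $\tau_k\le C/\sqrt n$ otherwise. Lemma 2.3(b) completes this case.

*Case $C_0n\le N\le n^{3/2}$.* We first bound $Z$ from below, using $\alpha_k=(n/N)\operatorname{sign}\Delta_k$. Keep the definition $\rho_k=\Gamma_k^{-1}(m_k)$, with the original record. We have $\Gamma_{k+1}^{-1}(\Psi_k'(m_k))=(\rho_k)^{s}$ with $s=\alpha_k\Delta_k$. Thus (13), (6) and (8) give
$$E^\alpha[\rho_{k+1}(h)-\rho_k(h)\mid F_k]=\frac nN|\Delta_k|\operatorname{Var}_{\rho_k}(h)+O(\Delta_k^2+\delta).$$
Take expectations and sum over $k$. Since $\rho_k(h)$ is bounded and $\operatorname{Var}_{\rho_k}(h)\asymp a(m_k)$, (4) yields
$$\sum_kE^\alpha v_k(m_k)\le CN/n.$$
Then $H(P^\alpha\mid P^0)\le Cn$ by (7). Jensen's inequality and Lemma 2.1(a) give
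$$\log Z\ge E^\alpha U-H(P^\alpha\mid P^0)\ge-n\log(N/n)-Cn.\tag{15}$$

Now $\chi=1/R$ and $R\lambda=(N/n)^2$. With $Y_k=1+\lambda/(X_k+1/R)$, we claim that
$$p_k(m_k)^2\Big(1+\frac{a(m_k)}\lambda\Big)\le C\Big(\frac nN\Big)^2(\tau_k\wedge1)^{-2}\,Y_k.$$
If (5) applies, then $p_k(m_k)^2a(m_k)\le C/(R\tau_k)$, and (14) handles the other term. Otherwise $1+a(m_k)/\lambda\le C\sqrt n\le C/\tau_k$, and (14) alone suffices.

The claim, (3), (15) and Proposition 2.6 give
$$E^*\prod_k\Big[\Big(1+\frac{a(m_k)}\lambda\Big)Y_k\Big]^{1/2}\le\frac{(Cn/N)^n}{Z}\,E^0\prod_kY_k\le C^n.$$
By Jensen's inequality, the time averages of $E^*\log(1+a(m_k)/\lambda)$ and of $E^*\log Y_k$ are bounded. This proves the first assertion. It also proves the second, because $a(m_k)\ge cX_k$, and $1/R=o(\lambda)$ when $N/n\to\infty$. ∎

### 3.2 The Order of the Error

We first show that a small alteration of the record increases $U^\circ$ at first order.

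**Lemma 3.2** *Fix $\lambda_1>0$ and suppose $\lambda\ge\lambda_1$. There are $T\in(0,1)$ and $s\in\{-1,1\}$ such that, for every $\varepsilon\in(0,1]$, the choice*
$$\alpha_k=s\,\varepsilon\sqrt\delta\,\operatorname{sign}(\Delta_k)\,1_{\{k\delta\ge1-T\}}$$
*gives $U^\circ(\eta')-\overline U\ge cn\varepsilon$.*

**Proof:**
The record is changed by $e_k=\sum_{j<k}\alpha_j\Delta_j$. By Lemma 2.3(a), for fixed $T$ and large $n$,
$$|e_k|\le C\varepsilon T,\qquad\sum_{k<n}e_k=s\varepsilon n\big(\kappa T^2/2+o(1)\big),$$
where $C$ does not depend on $T$. Since $b_k'-b_k=O(|e_{k+1}|)$, Gronwall's lemma shows that $(\Gamma_k')^{-1}(\eta_k')-\Gamma_k^{-1}(\eta_k)=O(\varepsilon T^2)$. Consequently $\eta_k'=\eta_k$ before time $1-T$, and afterwards
$$\eta_k'-\eta_k=e_k\,(h-\eta_k(h))\eta_k+O(\varepsilon T^2).$$

Let $d$ be the derivative of $r\mapsto\log a((\bar\eta_1)^r)$ at $0$. By Lemma 2.3(c), $d\ne0$ and $h-\mu(h)$ does not vanish for $\mu$ near $\bar\eta_1$.

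Consider the steps with $|\Delta_k|\ge n^{-3/4}$. Uniformly over them, $N|\Delta_k|\to\infty$, and $(w-1)/\Delta_k\to h-\mu(h)$ in $C^1$ as a function of $\mu$. So the gradient of $\log(1+Nv_k)$ converges to that of $\log a$, uniformly near $\bar\eta_1$. For these steps,
$$\log\frac{1+Nv_k(\eta_k')}{1+Nv_k(\eta_k)}=d\,e_k+\varepsilon T\,o(1),$$
where the $o(1)$ is uniform in $k,\varepsilon,N$ as first $n\to\infty$ and then $T\to0$.

By Lemma 2.3(b) there are only $o(n)$ other steps, and each contributes $O(\varepsilon)$ by Corollary 2.7(a). Summing over $k\delta\ge1-T$,
$$U^\circ(\eta')-\overline U=n\varepsilon T^2\big(-sd\kappa/4+o(1)\big).$$
Take $s=-\operatorname{sign}d$ and fix $T$ small enough. ∎

**Theorem 3.3** *For all large $n$ and all $N\ge1$,*
$$c\min\Big(1,\frac{n^{3/2}}N+\frac{n^{1/4}}{\sqrt N}\Big)\le E^*\max_{k\le n}|m_k-\eta_k|\le C\min\Big(1,\frac{n^{3/2}}N+\frac{n^{1/4}}{\sqrt N}\Big).$$
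*In particular, as $n\to\infty$, the uniform error tends to zero in $P^*$-probability if and only if $N/n^{3/2}\to\infty$.*

**Proof:**
The sum inside the minimum is $\varepsilon_*=1/\lambda+1/\sqrt R$. Note that $n/N=(\lambda R)^{-1/2}$. When $\lambda$ is bounded below, the term $n/N$ in Proposition 2.4 is therefore $O(1/\sqrt R)$.

*Upper bound.* We may assume that $\lambda$ exceeds a large constant. Then $P^0(\mathcal E\ge r)\le Ce^{-cRr^2}$. Choose $r_0>0$ so that Corollary 2.7(a) applies on $\{\mathcal E\le2r_0\}$. Restricting the expectation to $\{\mathcal E\le C/\sqrt R\}$, we find
$$Ze^{-\overline U}=E^0e^{U-\overline U}\ge c\,e^{-Cn/\sqrt R}.$$
For $C'\varepsilon_*\le r\le r_0$, with $C'$ large, it follows that
$$P^*(r<\mathcal E\le2r)\le C\exp(Cnr-cRr^2)\le Ce^{-cRr^2/2}.$$
By the Cauchy–Schwarz inequality and Corollary 2.7(b),
$$P^*(\mathcal E>r_0)\le(C\lambda)^{n/2}e^{-c\lambda n}\le e^{-cR/2}.$$
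Summing over dyadic values of $r$ gives $E^*\mathcal E\le C\varepsilon_*$.

*Lower bound.* On $\{\mathcal E\le r_0\}$ all the $a(m_k)$ are bounded below. By Theorem 3.1 there is therefore $\lambda_1>0$ such that $P^*(\mathcal E\le r_0)\le1/2$ whenever $\lambda\le\lambda_1$.

Suppose now that $\lambda\ge\lambda_1$. Let $C_1/\sqrt R\le\varepsilon\le1$, with $C_1\ge1$ to be chosen, and take $\alpha$ from Lemma 3.2. By Proposition 2.4, for a suitable $C$ the event
$$\mathcal A=\Big\{\max_k|m_k-\eta_k'|\le C\big(1/\sqrt R+\varepsilon\sqrt\delta\big)\Big\}$$
has $P^\alpha$-probability at least $1/2$. By (7),
$$H(P^\alpha\mid P^0)\le C(R\varepsilon^2+\varepsilon\sqrt n)\le CR\varepsilon^2.$$
The entropy inequality $P^\alpha(\mathcal A)\log(1/P^0(\mathcal A))\le H(P^\alpha\mid P^0)+\log2$ then gives $P^0(\mathcal A)\ge\frac14e^{-C_2R\varepsilon^2}$.

Let $\mathcal B=\{\mathcal E\le c_2\varepsilon\}$. For $C_1$ large and $c_2$ small, Lemma 3.2 and Corollary 2.7(a) provide $c_1>0$ such that
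$$U^\circ(m)-\overline U\ge4c_1n\varepsilon\ \text{ on }\mathcal A,\qquad U^\circ(m)-\overline U\le c_1n\varepsilon\ \text{ on }\mathcal B,$$
and $|U-U^\circ(m)|\le C+c_1n\varepsilon$ on both events. In particular the events are disjoint, and (3) gives
$$P^*(\mathcal B^c)\ge P^*(\mathcal A)\ge c\exp\big(c_1n\varepsilon-C_2R\varepsilon^2\big)\,P^*(\mathcal B).$$
Choose
$$\varepsilon=\max\Big(\frac{C_1}{\sqrt R},\ \min\Big(1,\frac{c_1}{C_2\lambda}\Big)\Big).$$
The exponent is then at least $-C_2C_1^2$. Hence $P^*(\mathcal B^c)\ge c$, and $E^*\mathcal E\ge c\varepsilon\ge c\min(1,\varepsilon_*)$. ∎

*Remark 3.4:*
By Proposition 2.4 the chain $P^0$, which conditions one correction at a time, is consistent as soon as $N/n\to\infty$. For $n\ll N\le n^{3/2}$, the failure is thus caused entirely by conditioning on future population sizes.

## 4 The Limit at the Threshold

In this section $n\to\infty$ and $\lambda\to\lambda_*\in(0,\infty)$. For $u\in L^2([0,1],\mathbb R^E)$, let $\bar\eta^u$ be the filter obtained by adding $\int_0^tu_s\,ds$ to the log likelihood:
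$$\bar\eta_t^u=\Gamma_t(\nu_t),\qquad\dot\nu_t=\nu_t\big(G_tLG_t^{-1}+\operatorname{diag}u_t\big),\qquad\nu_0=\eta_0.$$
With $\mu_t=\bar\eta_t^u$ and the convention $0/0=0$, define
$$\mathcal J(u)=\int_0^1\left[\lambda_*\sqrt{\frac\pi2}\ \mu_t\!\left(\frac{(u_t-\mu_t(u_t))^2}{|h-\mu_t(h)|}\right)+\log a(\mu_t)\right]dt.\tag{16}$$

We shall identify the limit of $P^*$ from a large deviation principle for $P^0$. The method is the usual exponential change of measure [8]. The point requiring care is that the branching noise at a state $x$ vanishes when $\mu(h)=h(x)$, which can happen inside the simplex. The roughness of $y$ overcomes this degeneracy.

### 4.1 The Rate Function

Put
$$Q_\mu(f)=\min_{r\in\mathbb R}\mu\big(|h-\mu(h)|(f-r)^2\big).$$
Let $D$ be the derivative of $\Gamma_t^{-1}$ at $\mu=\Gamma_t(z)$. On the space $\mathbb H$ of vectors with zero sum, define the symmetric matrix $B(t,z)$ by
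$$\varphi\cdot B(t,z)\varphi=\kappa\,Q_\mu(D^{\mathsf T}\varphi).$$
It is continuous, Lipschitz in $z$, and satisfies
$$B_{xx}(t,z)\le Cz(x),\qquad B(t,z)\ge c\,\min_xz(x)\,\operatorname{dist}\big(\mu(h),h(E)\big)\,\mathrm{Id}.\tag{17}$$

For a continuous path $z$ in the simplex and an $\mathbb H$-valued step function $\varphi$, set
$$\Phi_\varphi(z)=\int_0^1\varphi\cdot\big(dz-b(t,z)\,dt\big)-\frac12\int_0^1\varphi\cdot B(t,z)\varphi\,dt.$$
Let $I(z)=\sup_\varphi\Phi_\varphi(z)$ if $z_0=\eta_0$, and $I(z)=\infty$ otherwise. By the Riesz representation theorem, a path starting at $\eta_0$ has finite $I$ exactly when it is absolutely continuous and
$$\dot z=b+B^{1/2}\psi,\qquad\psi\in L^2.$$
In that case $I(z)=\frac12\int|\psi|^2$ for the $\psi$ of least norm. In particular the level sets of $I$ are compact.

By (10) and (17), $\frac d{dt}\log z_t(x)\ge-C(1+|\psi_t|^2)$. Paths with bounded $I$ therefore stay uniformly inside the simplex. For such a path we can write $\dot z=b+(u-z(u))z$ with $u\in L^2$, which means that $\Gamma_t(z_t)=\bar\eta^u_t$. The derivative of $\Gamma_t$ sends $(u-z(u))z$ to $(u-\mu(u))\mu$. The Legendre transform of $\kappa Q_\mu/2$ at $\xi\in\mathbb H$ is
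$$\frac1{2\kappa}\sum_x\frac{\xi(x)^2}{\mu(x)|h(x)-\mu(h)|}.$$
Consequently
$$\mathcal J(u)=2\lambda_*I(z)+\int_0^1\log a(\Gamma_t(z_t))\,dt.\tag{18}$$

Let $z^\varphi$ denote the solution of $\dot z=b+B\varphi$ with $z_0=\eta_0$.

**Lemma 4.1** *If $I(z)<\infty$, there are step functions $\varphi_j$ such that $z^{\varphi_j}\to z$ uniformly and $\limsup I(z^{\varphi_j})\le I(z)$.*

**Proof:**
Take a partition from Lemma 2.3(d). All $o(\cdot)$ terms refer to $\gamma\to0$ and are uniform over its intervals. Let $[T,T+\ell]$ be one of them. Integrating over this interval, put
$$e=\int|\psi|^2dt=o(1),\qquad\overline B=\int B(t,z_t)\,dt.$$

The oscillation of $z$ on the interval is $O(\ell+\sqrt{\ell e})=o(\sqrt\ell)$. Hence $\Gamma_t(z_t)(h)=A(y(t))+o(\sqrt\ell)$, for a function $A$ whose derivative is a variance of $h$ and is bounded below. On a short interval this quantity can approach at most one point of $h(E)$. Lemma 2.3(d) and (17) therefore give
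$$\overline B\ge c\,\ell^{3/2}\,\mathrm{Id}.\tag{19}$$

For $\omega\in\mathbb H$ with $|\omega|\le2\sqrt{e+\ell}$, put $\varphi=\overline B^{-1/2}\omega$. Let $\tilde z$ solve $\dot{\tilde z}=b+B\varphi$ on the interval, starting from $z_T$. As long as $|\tilde z-z|\le\sqrt\ell$, the Lipschitz property of $B$ and (19) give $\int\varphi\cdot B(t,\tilde z_t)\varphi\,dt\le C|\omega|^2$. By the Cauchy–Schwarz inequality,
$$|\tilde z_t-z_T|\le C(\ell+\sqrt\ell\,|\omega|)=o(\sqrt\ell).$$
So $|\tilde z-z|=o(\sqrt\ell)$ on the whole interval. The integrals of $b$ and of $B$ along the two paths then differ by $o(\ell^{3/2})$. Using (19) again,
$$\overline B^{-1/2}(\tilde z_{T+\ell}-z_{T+\ell})=\omega-\omega_0+o(\sqrt{e+\ell}),\qquad\omega_0=\overline B^{-1/2}\int B(t,z_t)^{1/2}\psi_t\,dt.$$
The Cauchy–Schwarz inequality gives $|\omega_0|^2\le e$. By Brouwer's fixed point theorem, some $\omega$ in our ball makes the left side vanish. For this $\omega$,
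$$\int\varphi\cdot B(t,\tilde z_t)\varphi\,dt=(1+o(1))|\omega|^2\le e+o(e+\ell).$$

Make this choice on every interval, and take $\varphi=0$ on the final piece of $[0,1]$, whose length is at most $\gamma$. The path $z^\varphi$ agrees with $z$ at the partition points and tends to $z$ uniformly. Summing the last display gives $I(z^\varphi)\le I(z)+o(1)$. ∎

**Proposition 4.2** *Under $P^0$, the linear interpolation $\rho^n$ of the points $(k\delta,\rho_k)$ satisfies the large deviation principle in the uniform topology, with speed $R$ and rate function $I$.*

**Proof:**
Apply the estimates in the proof of Proposition 2.4 to (11) on a time interval of length $\gamma$. For fixed $r>0$ and large $n$, the oscillation of $\rho^n$ there exceeds $C\gamma+r$ with probability at most $Ce^{-cRr^2/\gamma}$. This gives exponential tightness. Deviations of $m_0$ are negligible at speed $R$, because $N/R\to\infty$.

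Next consider one correction, with Bernoulli parameters $q_i$ and particle positions $x_i$. Tilt its conditioned law by $\exp\sum_if(x_i)B_i$, where $|f|\le1$. The result is the conditioned Bernoulli law whose odds are multiplied by $e^{f(x_i)-r}$, for any $r$. Choose $r\in[\min f,\max f]$ so that the new parameters $q_i^f$ have the same sum as the $q_i$. Then
$$q_i^f-q_i=q_i(1-q_i)\big(f(x_i)-\bar f+O(|f|^2)\big),$$
where $\bar f$ is the average of the $f(x_i)$ with weights $q_i(1-q_i)$. By Lemma 2.1(b), the tilted conditional means differ from the $q_i^f$ by $O(1)$ in total. Integrating along the segment from $0$ to $f$ gives
$$\log E^0\big[e^{N(\widehat m_k-wm_k)(f)}\mid F_k\big]=\frac N2|\Delta_k|Q_{m_k}(f)+O\big(N(\Delta_k^2+\delta)|f|^2+N\sigma_k|f|^3+|f|\big).$$

Fix a step function $\varphi$, and put $\varphi_k=\varphi(k\delta)$ and
$$S_k=R\,\varphi_k\cdot\big(\rho_{k+1}-\rho_k-\delta b_k(\rho_k)\big).$$
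By (11), the branching part of $S_k$ has the form just considered, with $f=\sqrt\delta\,KD_k^{\mathsf T}\varphi_k$. The error terms above add up to $O(\sqrt n)=o(R)$. The rest of $S_k$ consists of the mutation noise and the quadratic remainder. By the proof of Lemma 2.2 and (8), its log Laplace transform at any fixed argument is at most $C\sqrt\delta$. Hölder's inequality, used in both directions with an exponent tending to $1$ on the branching part, gives
$$\sum_k\log E^0[e^{S_k}\mid F_k]=\frac R{2\kappa}\sum_k\sqrt\delta\,|\Delta_k|\ \varphi_k\cdot B(k\delta,\rho_k)\varphi_k+o(R),$$
uniformly over trajectories.

Consider the mean one variable $M_\varphi=\prod_ke^{S_k}/E^0[e^{S_k}\mid F_k]$. The quantity $R^{-1}\log M_\varphi$ is bounded. By Lemma 2.3(a), it converges to $\Phi_\varphi(z)$ along any trajectories with $\rho^n\to z$. Markov's inequality gives the local upper bound with rate $I$, and exponential tightness extends it to closed sets.

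The laws $M_\varphi P^0$ then satisfy the upper bound with rate
$$I-\Phi_\varphi=\tfrac12\int|\psi-B^{1/2}\varphi|^2dt.$$
Since $b$ and $B$ are Lipschitz, this vanishes only at $z^\varphi$. So these laws concentrate at $z^\varphi$, and every neighbourhood of $z^\varphi$ has $P^0$-probability at least $\exp(-R(I(z^\varphi)+o(1)))$. Lemma 4.1 extends this lower bound to all paths. ∎

### 4.2 The Conditioned System

**Theorem 4.3** *Suppose that $N/n^{3/2}\to\lambda_*\in(0,\infty)$. The functional (16) attains its minimum, and*
$$\inf_{u\in\operatorname{argmin}\mathcal J}\ \max_{k\le n}\big|m_k-\bar\eta^u_{k\delta}\big|\longrightarrow0$$
*in $P^*$-probability. Every minimiser satisfies*
$$\int_0^1\log a(\bar\eta_t^u)\,dt<\int_0^1\log a(\bar\eta_t)\,dt.$$

**Proof:**
Apart from $o(n)$ steps, $v_k/|\Delta_k|\to a$ uniformly and $N|\Delta_k|\to\infty$, as in Lemma 3.2. By Corollary 2.7(a), whenever $\rho^n$ converges to a path $z$ inside the simplex,
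$$\frac{U-\overline U}{n}\longrightarrow-\frac12\int_0^1\log\frac{a(\Gamma_t(z_t))}{a(\bar\eta_t)}\,dt.\tag{20}$$
The lower bound of Proposition 4.2 and (18) give
$$\liminf\frac1n\log\big(Ze^{-\overline U}\big)\ge\frac12\big(\mathcal J(0)-\inf\mathcal J\big).\tag{21}$$
By Corollary 2.7(b), the infimum is finite.

Let $\mathcal C$ be a closed set of paths, none of which corresponds to a minimiser, and let $A$ be large. On the compact set $\mathcal C\cap\{I\le A\}$, the right side of (18) is lower semicontinuous. It is therefore at least $\inf\mathcal J+\gamma$ for some $\gamma>0$.

Cover this compact set by finitely many sufficiently small open balls. By (20) and the upper bound of Proposition 4.2, their contribution to $E^0e^{U-\overline U}$ has an exponential rate strictly below the right side of (21).

The rest of $\mathcal C$ is closed, and has $P^0$-probability at most $e^{-(A-o(1))R}$. By the Cauchy–Schwarz inequality and Corollary 2.7(b), its contribution is also negligible if $A$ is large enough. Hence $P^*(\rho^n\in\mathcal C)\to0$.

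The set $\mathcal C$ cannot be the whole path space, so minimisers exist. Taking for $\mathcal C$ the complement of a uniform neighbourhood of the minimising paths proves the convergence.

Finally, the altered filter of Lemma 3.2 converges to $\bar\eta^u$ with $u_t=s\kappa\varepsilon h\,1_{\{t\ge1-T\}}$. For this $u$ the first term of (16) is $O(\varepsilon^2)$, while Lemma 3.2 shows that the second is at most $\mathcal J(0)-c\varepsilon$. Thus $\min\mathcal J<\mathcal J(0)$. Since the first term of (16) is nonnegative, the last assertion follows. ∎

## References

[1] BORCEA J., BRÄNDÉN P., LIGGETT T.M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* **22**, 521–567.

[2] CHOPIN N., SINGH S.S., SOTO T., VIHOLA M. (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50**. arXiv:2203.10037.

[3] CLARK J.M.C. (1978). The design of robust approximations to the stochastic differential equations of nonlinear filtering. *Communication Systems and Random Process Theory*, Sijthoff and Noordhoff, 721–734.

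[4] COX A.M.G., HORTON E., VILLEMONAIS D. (2022). Binary branching processes with Moran type interactions. arXiv:2207.03323.

[5] CRISAN D., DEL MORAL P., LYONS T. (1999). Discrete filtering using branching and interacting particle systems. *Markov Processes and Related Fields* **5**, 293–318.

[6] CRISAN D., LYONS T. (1999). A particle approximation of the solution of the Kushner–Stratonovitch equation. *Probab. Theory Related Fields* **115**, 549–578.

[7] DARROCH J.N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35**, 1317–1321.

[8] DEMBO A., ZEITOUNI O. (1998). *Large Deviations Techniques and Applications*, second edition. Springer.

[9] DVORETZKY A. (1963). On the oscillation of the Brownian motion process. *Israel J. Math.* **1**, 212–214.

[10] ETHERIDGE A., MARCH P. (1991). A note on superprocesses. *Probab. Theory Related Fields* **89**, 141–147.

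[11] GILLESPIE J.H. (1974). Natural selection for within-generation variance in offspring number. *Genetics* **76**, 601–606.

[12] HAIRER M., WEARE J. (2014). Improved diffusion Monte Carlo. *Comm. Pure Appl. Math.* **67**. arXiv:1207.2866.

[13] HÁJEK J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* **35**, 1491–1523.

[14] JOAG-DEV K., PROSCHAN F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11**, 286–295.

[15] KOURITZIN M.A., SUN W. (2005). Rates for branching particle approximations of continuous-discrete filters. *Ann. Appl. Probab.* **15**. arXiv:math/0602488.

[16] PERKINS E.A. (1991). Conditional Dawson–Watanabe processes and Fleming–Viot processes. *Seminar on Stochastic Processes 1991*, Birkhäuser.

[17] WONHAM W.M. (1965). Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control* **2**, 347–369.
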